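# Periodic Orbits of the Subharmonic Iteration for the Monge–Ampère Equation on Smooth Nonconvex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The subharmonic iteration reduces the Dirichlet problem for the planar Monge–Ampère equation to a sequence of Poisson problems. Lai and Lee used it on convex and nonconvex domains, and proved convergence for convex, bounded iterates under a smallness condition. We study the iteration with exact Poisson solves and a free initial guess, and show that the smallness condition cannot be dropped on any smooth bounded nonconvex domain. On every such domain we construct smooth data, with a smooth uniformly convex solution, for which the iteration has an orbit of period three made of uniformly convex functions. Period two never occurs, and on smooth convex domains the iteration converges for all such data. Thus period three characterizes nonconvexity. On every smooth nonconvex domain we also construct a solution that is unstable for the original iteration of Benamou, Froese and Oberman.

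**Keywords and phrases:** Monge–Ampère equation, subharmonic iteration, periodic orbit, convex integration

**Mathematics Subject Classification:** 35J96, 35J25, 65J15, 65N12

## 1 Introduction

Throughout the paper, $\Omega\subset\mathbb R^2$ is a bounded connected open set with $C^\infty$ boundary. Consider the problem
$$\det D^2u=f\ \text{ in }\Omega,\qquad u=h\ \text{ on }\partial\Omega.\tag{1}$$
We call $u$ *admissible* if $u\in C^\infty(\bar\Omega)$ and $D^2u>0$ on $\bar\Omega$. The *data of $u$* are the functions $f,h$ defined by (1). For $0<a\le4$, an admissible solution is a fixed point of
$$\Delta u_{k+1}=\sqrt{(\Delta u_k)^2+a\,(f-\det D^2u_k)}\ \text{ in }\Omega,\qquad u_{k+1}=h\ \text{ on }\partial\Omega.\tag{2}$$
The case $a=2$ was introduced by Benamou, Froese and Oberman [BFO]. The case $a=4$, called the subharmonic iteration, appears in [A2].

In [LL], Lai and Lee built a spline collocation method on the subharmonic iteration. They reported accurate results on a moon-shaped domain and on domains with holes. Their analysis assumes that $f$ is bounded away from zero, that $\det D^2u_k>0$, and that the $\Delta u_k$ are uniformly bounded. It gives convergence statements for sums and averages of the residuals $f-\det D^2u_k$, and the following estimate for their iterates.

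**Theorem 1** (cf. [LL, Theorem 5]). *Let $A>0$ satisfy $A\|v\|_{H^2}\le\|\Delta v\|_{L^2}$ on $H^2\cap H^1_0$. Under the three assumptions above, there is $\rho<1$ such that*
$$\|u-u_{k+1}\|_{H^2}\le(\rho\sqrt2/A)^k\,\|u-u_1\|_{H^2}.$$

Convergence follows when $\rho\sqrt2/A<1$. The experiments in [LL] raise the question whether this smallness condition is needed, at least on domains that are close to convex.

Several other analyses of Poisson-based solvers are available. In [CLYY], a convergence theorem is stated for (2) with $a=2$ and $h=0$, in the setting of convex domains. The time marching scheme $c\,\Delta(u_{k+1}-u_k)=f-\det D^2u_k$ is analyzed in [A1] and [KMMT]. A related scheme for the second boundary condition is shown to converge locally in [ZZ]. In [PS], a least-squares splitting is shown to converge locally on the torus. We know of no earlier example of a nonconvergent orbit of the planar iteration (2) for the data of an admissible solution.

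This paper constructs such examples on **every** smooth nonconvex domain, however small the dent. For suitable data, the iteration with $a=4$ has an orbit of period three that satisfies all three assumptions of [LL] (Theorem 2). The boundary values may be those of any admissible function, for instance $|x|^2/2$. For other suitable data, the solution is unstable for all $a\in(0,4]$ at once (Theorem 3). A short positive argument then shows that the subharmonic iteration converges for all admissible solutions and all $H^2$ initial guesses with the right boundary values if and only if $\Omega$ is convex (Corollary 1).

These results concern the recursion (2) with exact Poisson solves and an initial guess of our choice. We make no claim about a particular discretization, or about the particular orbit that starts from $\Delta u_1=2\sqrt f$ as in [LL].

The examples come from nonreal eigenvalues of the linearized iteration. The time marching scheme has none, because its linearization is symmetric in $H^1_0$. Our construction has three steps.

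1. We show that every nonconvex domain carries two functions that vanish on the boundary and whose Hessian determinants have a negative sum.
2. We add oscillations to this pair and to a convex function simultaneously, which produces approximate eigenfunctions.
3. We prescribe the error of the approximation and use Brouwer's theorem to obtain exact eigenvalues and exact periodic orbits for smooth data.

The first step adapts the corrugations of Kuiper [K], which were used for Hessian determinants in [LP]. The second uses laminates of finite order, as in [MS] and [AFS]. The positive argument on convex domains rests on the Miranda–Talenti inequality, in the spirit of Campanato [C].

## 2 Periodic Orbits of the Subharmonic Iteration

### 2.1 The linearized iteration

We first fix notation and recall two known facts. For a real or complex symmetric matrix $H$, put
$$q(H)=(H_{11}-H_{22},\,2H_{12}),$$
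$$J(H)=\operatorname{Re}(H_{11}\bar H_{22})-|H_{12}|^2=\det\operatorname{Re}H+\det\operatorname{Im}H.$$
Then $|q(H)|^2=|\operatorname{tr}H|^2-4J(H)$. Hence (2) with $a=4$ reads
$$\Delta u_{k+1}=\Gamma(q(D^2u_k)),\qquad \Gamma(q)=\sqrt{|q|^2+4f}.\tag{3}$$

For a real matrix $U>0$, let $\mu(U)=q(U)/\operatorname{tr}U$, so that $|\mu(U)|<1$. Both $J(H)$ and $\mu(U)\cdot q(H)$ are independent of the choice of orthonormal basis. For admissible $u$, let $\rho(u)=\max_{\bar\Omega}|\mu(D^2u)|<1$.

Let $G$ be the inverse of $\Delta$ with zero boundary values, and define
$$Sw=q(D^2Gw),\qquad T_uw=\mu(D^2u)\cdot Sw.$$
In the variable $w_k=\Delta(u_k-u)$, the linearization of (3) at $u$ is $w_{k+1}=T_uw_k$.

Fix an integer $\ell\ge2$. Let $X=C^{\ell-2,1/2}(\bar\Omega)$, and let $X_{\mathbb C}$ be its complexification. Norms without a subscript are $L^2(\Omega)$ norms or the corresponding operator norms.

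Let $d$ be the distance to $\partial\Omega$. Near the boundary, put $n=\nabla d$, $\tau=n^\perp$ and $\kappa=\Delta d$, so that $D^2d=\kappa\,\tau\otimes\tau$. The domain is convex exactly when $\kappa\le0$ on $\partial\Omega$.

**Lemma 1.**

(a) *For $w\in L^2(\Omega;\mathbb C)$,*
$$\|Sw\|^2=\|w\|^2+2\int_{\partial\Omega}\kappa\,|\partial_nGw|^2.\tag{4}$$
*In particular, $S^*S-I$ is compact on $L^2$.*

(b) *If $u$ is admissible and $\zeta\in\mathbb C\setminus[-\rho(u),\rho(u)]$, then $\zeta-T_u$ is Fredholm of index zero on $X_{\mathbb C}$. It is invertible for $\zeta=\pm1$.*

*Proof.* Formula (4) is the Miranda–Talenti identity (cf. [G, §3.1]). The map $w\mapsto\partial_nGw$ is compact into $L^2(\partial\Omega)$, which gives the rest of (a).

For $0\le t\le1$, let $L_tv=\zeta\Delta v-t\mu(D^2u)\cdot q(D^2v)$. On unit vectors, the symbol of $L_t$ takes values in the segment $\zeta+[-\rho(u),\rho(u)]$, which misses $0$. So a constant multiple of $L_t$ is strongly elliptic. The Schauder estimate for complex coefficients [ADN] gives
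$$\|v\|_{C^{\ell,1/2}}\le C(\|L_tv\|_X+\|v\|_\infty)\quad\text{when } v|_{\partial\Omega}=0.$$
Thus $\zeta-tT_u=L_tG$ is semi-Fredholm. Its index does not depend on $t$ and is zero at $t=0$. For $\zeta=\pm1$ the coefficients are real, and the maximum principle gives injectivity. ∎

### 2.2 A property of nonconvex domains

If $T_u\Delta v=\lambda\Delta v$ with $|\lambda|\ge1$ and $v|_{\partial\Omega}=0$, then $J(D^2v)\le0$ everywhere. We begin by solving the strict form of this inequality. By (4), it has no solution on a convex domain.

**Lemma 2.** *If $\Omega$ is not convex, there is $v\in C^\infty(\bar\Omega;\mathbb C)$ with $v=0$ on $\partial\Omega$ and $J(D^2v)<0$ on $\bar\Omega$.*

*Proof.* The subscripts $n,\tau$ denote components of the gradient and Hessian in $x$. For example, $\phi_{\tau\tau}=D^2\phi(\tau,\tau)$. Put $\mathcal L\phi=\phi_{\tau\tau}-2\kappa\phi_n$, and fix $x_0\in\partial\Omega$ with $\kappa(x_0)>0$.

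*Step 1: negativity away from a small disc.* Choose a smooth function $\beta>0$ on $\partial\Omega$ whose critical points all lie where $\kappa\ne0$. This is possible because each boundary curve contains an arc on which $\kappa\neq0$. Extend $\beta$ constantly along normals and put $v_2=\beta d-\frac12\kappa d^2$. On $\partial\Omega$,
$$\det D^2v_2=-\beta\kappa^2-\beta_\tau^2<0,\qquad (v_2)_{\tau\tau}=\beta\kappa.$$
Hence $\det D^2v_2<0$ on a closed collar of the boundary.

Let
$$\sigma=\delta-d-\tfrac14\kappa(x_0)|x-x_0|^2,\qquad \mathcal O=\{x\in\bar\Omega:\sigma>0\}.$$
We have $\mathcal L\sigma(x_0)=\kappa(x_0)/2$. Choose $\delta\in(0,\frac12)$ so small that $\bar{\mathcal O}$ lies in the collar and $\kappa$, $(v_2)_{\tau\tau}$ and $\mathcal L\sigma$ are positive on $\bar{\mathcal O}$.

Take an open disc $D$ with $\bar D\subset\mathcal O\cap\Omega$. Let $v_1$ be the Green function of $\Omega$ with pole at the center of $D$, modified inside $D$ to be smooth. Outside $D$ it is harmonic, so $\det D^2v_1\le0$ there. Equality holds only at zeros of $\partial_z^2v_1$, which outside $D$ agrees with a nonzero meromorphic function on $\Omega$. Only finitely many of these zeros lie outside the collar. Extend $v_2$ smoothly from the collar to $\bar\Omega$ so that $\det D^2v_2<0$ at those points too.

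For small $\epsilon>0$, the function $v_0=v_1+i\epsilon v_2$ vanishes on $\partial\Omega$ and, by compactness, satisfies
$$J(D^2v_0)<0\ \text{ on }\bar\Omega\setminus D,\qquad p:=(v_0)_{\tau\tau}\ne0\ \text{ on }\bar{\mathcal O}.$$
Let $E=Ke^{-1/\sigma}$ on $\mathcal O$ and $E=0$ elsewhere. Both $E$ and $\sqrt E$ are smooth. Since $e^{-1/\sigma}$ is increasing and convex for $0<\sigma<\frac12$, we have $\mathcal LE>0$ on $\mathcal O$. For large $K$ it follows that
$$J(D^2v_0)-\tfrac12\mathcal LE<0\quad\text{on }\bar\Omega.\tag{5}$$

*Step 2: a periodic profile.* We work in a neighborhood of $\bar{\mathcal O}$ in $\bar\Omega$ where $\kappa p\ne0$. Let $\langle\cdot\rangle$ denote the mean over $\theta\in[0,2\pi]$, and put
$$M(s)=\langle(1+s\cos^2\theta)^{-1/2}\rangle^{-1}.$$
The function $M^2-1$ is a smooth diffeomorphism of $[0,\infty)$ onto itself. Hence there is a real function $\alpha(x)$, a smooth multiple of $\sqrt E$, with $|p|^2(M(\alpha^2)^2-1)=\kappa^2E$. Define
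$$W=p\,M(\alpha^2)\frac{1+i\alpha\cos\theta}{\sqrt{1+\alpha^2\cos^2\theta}},\qquad \Psi=\frac1\kappa\int_0^\theta(W-p)\,d\theta'.$$
Since $\langle W\rangle=p$, the function $\Psi$ is periodic in $\theta$. It vanishes for $x\notin\mathcal O$. Moreover,
$$W=p+\kappa\Psi_\theta,\qquad\partial_\theta|W|^2=0,\qquad\operatorname{Re}(\bar Wp)>0,\qquad\langle|\Psi_\theta|^2\rangle=E.\tag{6}$$

*Step 3: corrugation.* Let $\Xi(x,\theta)$ be a smooth periodic function, chosen below, that vanishes for $\theta=0$ and for $x\notin\mathcal O$. Put
$$v=v_0+N^{-1}\Psi(x,Nd)+N^{-2}\Xi(x,Nd).$$
Then $v=0$ on $\partial\Omega$. With $\theta=Nd$, we have
$$\begin{aligned}
v_{nn}&=N\Psi_{\theta\theta}+(v_0)_{nn}+2\Psi_{\theta n}+\Xi_{\theta\theta}+O(N^{-1}),\\
v_{\tau\tau}&=W+N^{-1}(\Psi_{\tau\tau}+\kappa\Xi_\theta)+O(N^{-2}),\\
v_{n\tau}&=(v_0)_{n\tau}+\Psi_{\theta\tau}+O(N^{-1}).
\end{aligned}$$
The coefficient of $N$ in $J(D^2v)$ is $\operatorname{Re}(\bar WW_\theta)/\kappa$, which vanishes by (6). Therefore
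$$J(D^2v)=J_0+\partial_\theta\operatorname{Re}(\bar W\Xi_\theta)+O(N^{-1}),$$
where
$$J_0=\operatorname{Re}\big[\bar W((v_0)_{nn}+2\Psi_{\theta n})+\bar\Psi_{\theta\theta}\Psi_{\tau\tau}\big]-|(v_0)_{n\tau}+\Psi_{\theta\tau}|^2.$$
Using (6) and one integration by parts in $\theta$, we obtain
$$\begin{aligned}
\langle J_0\rangle&=J(D^2v_0)+2\kappa\langle\operatorname{Re}(\bar\Psi_\theta\Psi_{\theta n})\rangle-\langle\operatorname{Re}(\bar\Psi_\theta\Psi_{\theta\tau\tau})+|\Psi_{\theta\tau}|^2\rangle\\
&=J(D^2v_0)-\tfrac12\mathcal LE.
\end{aligned}$$
Now define $\Xi$ by $\Xi(x,0)=0$ and
$$\Xi_\theta=\frac{p}{\operatorname{Re}(\bar Wp)}\Big(c(x)+\int_0^\theta(\langle J_0\rangle-J_0)\,d\theta'\Big),$$
where the real number $c(x)$ is determined by $\langle\Xi_\theta\rangle=0$. This function has the required properties, and it gives $J(D^2v)=\langle J_0\rangle+O(N^{-1})$. By (5), this is negative for large $N$. ∎

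### 2.3 Splitting pairs of Hessians

Fix a nonreal number $\lambda$. Let $Z$ be the open convex set of pairs $(U,H)$ of symmetric matrices, with $U$ real and positive definite and $H$ complex. Put
$$R_\lambda(U,H)=\lambda\operatorname{tr}H-\mu(U)\cdot q(H).$$
If $v=0$ on $\partial\Omega$, then $R_\lambda(D^2u,D^2v)=(\lambda-T_u)\Delta v$. The function $R_\lambda$ is complex linear in $H$, and
$$|R_\lambda(U,\xi\otimes\xi)|\ge|\operatorname{Im}\lambda|\quad\text{for every real unit vector }\xi.\tag{7}$$

A *splitting* of $z\in Z$ is a finite convex combination $z=\sum t_jz_j$ of points of $Z$ such that $z_j-z=c_j\,\xi\otimes\xi$. Here $c_j\in\mathbb R\times\mathbb C$, and the real unit vector $\xi$ is the same for all $j$. Finitely many successive splittings form a *tree* with root $z$. Its terminal points are its *leaves*.

We call $z$ *flexible* if there is a compact set $Q\subset Z$ with the following property: for every $(z',y)\in Z\times\mathbb C$ sufficiently near $(z,0)$, the point $z'$ is the root of a tree whose leaves lie in $Q$ and satisfy $R_\lambda=y$.

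Flexibility is preserved by orthogonal changes of basis and by $H\mapsto cH$ for $c\in\mathbb C\setminus\{0\}$. The root of a tree with flexible leaves is flexible, as one sees by translating the tree.

**Lemma 3.**

(a) *If $(U,H)$ is flexible for one $U>0$, it is flexible for all $U>0$. We then call $H$ flexible.*

(b) *If $r$ is interior to the convex hull of the circular arc*
$$\Big\{\frac{t-\lambda}{t+\lambda}:-1<t<1\Big\},$$
*then $\begin{pmatrix}1&\nu\\\nu&r\end{pmatrix}$ is flexible for every $\nu\in\mathbb C$.*

*Proof.* (a) Multiplying $U$ by a positive constant does not change $\mu(U)$, so it preserves flexibility. Every positive definite matrix is a small positive multiple of $U$ plus two terms of the form $\alpha\,\xi\otimes\xi$ with $\alpha>0$. It therefore suffices to treat $(U+\alpha\,\xi\otimes\xi,H)$.

For $(U',H',y)$ near $(U,H,0)$, split $(U'+\alpha\,\xi\otimes\xi,H')$ as
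$$(1-t)\Big(U',\,H'-\frac{tc}{1-t}\,\xi\otimes\xi\Big)+t\Big(U'+\frac\alpha t\,\xi\otimes\xi,\,H'+c\,\xi\otimes\xi\Big).$$
Choose $c$ so that the second point satisfies $R_\lambda=y$. By (7) and $|\mu|<1$, the number $c$ is bounded independently of $t$. For a fixed small $t$, the first point is so near $(U,H)$ that it has a tree of the required kind. The second point stays in a compact subset of $Z$.

(b) Let $H$ be the stated matrix. For $s>0$, the equation $R_\lambda(\operatorname{diag}(1,s),H)=0$ is equivalent to
$$r=r(s):=\frac{t-\lambda}{t+\lambda},\qquad t=\frac{1-s}{1+s}.$$
The curve $s\mapsto(s,r(s))$ lies in no plane of $\mathbb R\times\mathbb C$. Indeed, $r(s)$ is bounded, so the equation of such a plane could not involve $s$, and the arc is not straight.

Thus the convex hull of the curve has nonempty interior, and this interior projects onto the interior of the convex hull of the arc. So for some $s>0$, the point $(s,r)$ is interior to the convex hull of finitely many points $(s_j,r(s_j))$.

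For $(z',y)$ near $((\operatorname{diag}(1,s),H),0)$, use (7) to choose $c_j\in\mathbb C$ so that
$$z_j=z'+(s_j-s,\,c_j)\,e_2\otimes e_2$$
satisfies $R_\lambda(z_j)=y$. Each $c_j$ is near $r(s_j)-r$. Hence $0$ is still a convex combination of the points $(s_j-s,c_j)$, and $z'$ splits into the $z_j$. ∎

**Lemma 4.** *Let $\mathcal K$ be a compact set of complex symmetric matrices on which $J<0$. Every matrix in $\mathcal K$ is flexible in each of the following cases:*

(i) *$|\lambda|=1$ and $\lambda\ne\pm1$;*

(ii) *$\lambda=\lambda_\epsilon:=1+\epsilon^2+i\epsilon$, with $\epsilon>0$ sufficiently small depending on $\mathcal K$.*

*Proof. Step 1.* Let $\mathcal R_\lambda$ be the set of $r$ such that $\begin{pmatrix}1&\nu\\\nu&r\end{pmatrix}$ is flexible for all $\nu$. We claim that any given compact subset of $\{\operatorname{Re}r<0\}$ lies in $\mathcal R_\lambda$ in case (i), and in case (ii) for small $\epsilon$.

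Splitting in the direction $e_2$ shows that $\mathcal R_\lambda$ is convex. Exchanging the coordinates and rescaling $H$ shows that it is invariant under the inversion $r\mapsto1/r$ of nonzero points. Its closure $C_\lambda$ has both properties, and the interior of $C_\lambda$ lies in $\mathcal R_\lambda$. By Lemma 3(b), $C_\lambda$ contains
$$-1,\qquad r_\lambda=\frac{1-\lambda}{1+\lambda},\qquad\frac1{r_\lambda}.$$

Suppose that a closed, convex, inversion-invariant set contains $-1$ and a segment of the imaginary axis around $0$. Then it contains the imaginary axis and the negative real axis, and hence the closed left half-plane. In case (i), $r_\lambda$ and $1/r_\lambda$ are imaginary with opposite signs, so this observation proves the claim.

In case (ii), let $C$ be the set of $r$ with $\operatorname{dist}(r,C_{\lambda_\epsilon})\to0$ as $\epsilon\to0$. It is closed, convex and inversion-invariant, and it contains $-1$. Since
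$$r_{\lambda_\epsilon}\to0,\qquad 1/r_{\lambda_\epsilon}=2i/\epsilon+O(1),$$
it contains $i[0,\infty)$, and therefore $i\mathbb R$. So $C$ contains the closed left half-plane. The given compact set is interior to a triangle with vertices in $C$. For small $\epsilon$ it is then interior to a nearby triangle with vertices in $C_{\lambda_\epsilon}$. This proves the claim.

*Step 2.* We show that every $H$ with $J(H)<0$ is the root of a tree, with $U$ held fixed, each of whose leaves satisfies $\operatorname{Re}(H_{11}\bar H_{22})<0$ in some orthonormal basis.

Choose a basis in which $H_{11}\ne0$, and split $H$ with equal weights into
$$H^\pm=H\pm itH_{11}\,e_2\otimes e_2.$$
Then $J(H^\pm)=J(H)$. Let $H'$ be the matrix of $H^\pm$ in the basis rotated by the angle $\beta=\mp t^{-1}\operatorname{Im}(H_{12}/H_{11})$. Since
$$H'_{12}=H_{12}\cos2\beta+\tfrac12(H^\pm_{22}-H_{11})\sin2\beta,$$
we have, as $t\to\infty$,
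$$H'_{12}\to H_{11}\operatorname{Re}(H_{12}/H_{11}),\qquad H'_{22}/t\to\pm iH_{11}.\tag{8}$$
The ratio of these two limits is imaginary, so $H'_{22}\operatorname{Re}(H'_{12}/H'_{22})\to0$. Fix $t$ such that, for both signs, this quantity has squared modulus less than $-J(H)$.

Apply the same splitting and rotation to each $H'$, with the indices $1$ and $2$ exchanged and a new large parameter. By the first limit in (8), the four resulting matrices satisfy $|H''_{12}|^2<-J(H)$. Hence
$$\operatorname{Re}(H''_{11}\bar H''_{22})=J(H)+|H''_{12}|^2<0.$$

*Step 3.* The trees of Step 2 do not depend on $\lambda$, and their defining inequalities survive small translations. By compactness, every $H\in\mathcal K$ has a tree whose leaves, in suitable bases, have $H_{22}/H_{11}$ in one fixed compact subset of $\{\operatorname{Re}r<0\}$. These leaves are flexible by Step 1, and so is $H$. ∎

The next lemma turns flexibility into approximate solutions with a prescribed residual. It is proved in the Appendix. The set $Q$ does not depend on the accuracy $\eta$, which is essential below.

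**Lemma 5.** *Let $\mathbf v\in C^\infty(\bar\Omega;\mathbb R\times\mathbb C)$ have a flexible Hessian at every point of $\bar\Omega$. There are $\delta>0$ and a compact set $Q\subset Z$ with the following property. Let $\eta>0$, and let $B\subset C(\bar\Omega;\mathbb C)$ be a compact set of functions bounded by $\delta$. Then there are $\varphi_y\in C_c^\infty(\Omega;\mathbb R\times\mathbb C)$, depending continuously on $y\in B$ in $C^\infty(\bar\Omega)$, such that*
$$\|\varphi_y\|_{C^1}\le\eta,\qquad D^2(\mathbf v+\varphi_y)\in Q,\qquad\|R_\lambda(D^2(\mathbf v+\varphi_y))-y\|\le\eta.$$

### 2.4 Exact eigenvalues and periodic orbits

Let $\Omega$ be nonconvex, and take $v$ from Lemma 2. Let $\lambda$ be as in Lemma 4 for $\mathcal K=D^2v(\bar\Omega)$. In both cases $|\lambda|\ge1$.

**Lemma 6.** *Let $u_*$ be admissible and $\varepsilon>0$. There are a finite-dimensional space $Y\subset C^\infty(\bar\Omega;\mathbb C)$, with $L^2$-orthogonal projection $P$, a ball $B=\{y\in Y:\|y\|\le b\}$ with $b>0$, and continuous maps*
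$$B\ni y\mapsto u^y\in C^\infty(\bar\Omega),\qquad B\ni y\mapsto w^y\in X_{\mathbb C}\setminus\{0\},$$
*such that:*

(i) *$u^y$ is admissible, equals $u_*$ near $\partial\Omega$, and satisfies $\|u^y-u_*\|_{C^1}<\varepsilon$;*

(ii) *$(I-P)(\lambda-T_{u^y})$ is invertible on $X_{\mathbb C}\cap Y^\perp$;*

(iii) *$F(y):=(\lambda-T_{u^y})w^y$ lies in $Y$, and $\|F(y)-y\|\le b/2$.*

*In particular, $\lambda$ is an eigenvalue of $T_{u^y}$ for some $y\in B$.*

*Proof.* By Lemmas 3 and 4, we may apply Lemma 5 to $\mathbf v=(u_*,v)$. Let $\rho_0<1$ be the maximum of $|\mu(U)|$ on the resulting set $Q$. Take $Y$ to be the span of the first $N$ Dirichlet eigenfunctions of $\Delta$. Since $S^*S-I$ is compact, we can fix $N$ so large that
$$\gamma:=\rho_0\|S(I-P)\|<1.$$
Choose $b$ so that $\|y\|_\infty\le\delta$ on $B$.

For small $\eta$, let $(u^y,v^y)=\mathbf v+\varphi_y$ and write $T=T_{u^y}$. Then (i) holds, and
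$$(\lambda-T)\Delta v^y=y+e^y,\qquad\|e^y\|\le\eta,\qquad\|T(I-P)\|\le\gamma.$$
The operator in (ii) is injective because $|\lambda|\ge1>\gamma$. Extended by the identity on $Y$, it is a finite-rank perturbation of $\lambda-T$. So it has index zero by Lemma 1(b), and (ii) follows.

Let $z^y\in X_{\mathbb C}\cap Y^\perp$ solve
$$(I-P)(\lambda-T)z^y=-(I-P)e^y,$$
and put $w^y=\Delta v^y+z^y$. This depends continuously on $y$, and $\|z^y\|\le\eta/(1-\gamma)$. We have $F(y)=y+Pe^y-PTz^y$, so
$$\|F(y)-y\|\le\frac{\eta}{1-\gamma}.$$
Also $\|\Delta v^y\|\ge c\|v^y\|\ge c\|v\|/2$ for small $\eta$, with $c>0$ depending only on $\Omega$. Since $\gamma$ and $b$ do not depend on $\eta$, a small $\eta$ gives (iii) and $w^y\ne0$.

Finally, $y\mapsto y-F(y)$ maps $B$ into itself. By Brouwer's theorem, $F$ has a zero. ∎

We can now prove the main result.

**Theorem 2.** *Let $\Omega$ be a smooth bounded nonconvex domain. Let $u_*$ be admissible, $m\in\{3,4\}$, $\ell\ge2$ and $\varepsilon>0$. There is an admissible $u$, equal to $u_*$ near $\partial\Omega$ and with $\|u-u_*\|_{C^1}<\varepsilon$, such that iteration (2) with $a=4$ and the data of $u$ has an orbit $(u_k)$ of least period $m$ satisfying*
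$$D^2u_k>0\ \text{ on }\bar\Omega,\qquad\|u_k-u\|_{C^\ell(\bar\Omega)}<\varepsilon.$$

*Proof.* Apply Lemma 6 with $\lambda=e^{2\pi i/m}$. We seek $u=u^y$ and
$$u_k=u^y+s\,Gw_k,\qquad\mathbf w=(w_k)_{k\in\mathbb Z/m}\in X^m,$$
with $s>0$ small. Equation (3) becomes
$$w_{k+1}=\frac1s\Big(\sqrt{(\Delta u^y)^2+2s\,q(D^2u^y)\cdot Sw_k+s^2|Sw_k|^2}-\Delta u^y\Big).$$
Write this system as
$$\mathcal A_y\mathbf w=\mathcal N_{s,y}(\mathbf w),\qquad(\mathcal A_y\mathbf w)_k=w_{k+1}-T_{u^y}w_k.\tag{9}$$
The operator $S$ is bounded on the Banach algebra $X$, and the $u^y$ form a compact family of admissible functions. Expanding the square root shows that $\mathcal N_{s,y}$ and its Lipschitz constant are $O(s)$ on bounded subsets of $X^m$, uniformly in $y\in B$.

For $w\in X_{\mathbb C}$, let $\iota(w)=(\operatorname{Re}(\lambda^kw))_k$. The space $X^m$ is the direct sum of $\iota(X_{\mathbb C})$, the constant sequences and, if $m=4$, the alternating sequences. On these summands $\mathcal A_y$ acts as
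$$\lambda-T_{u^y},\qquad1-T_{u^y},\qquad-1-T_{u^y}.$$
Let $\Pi$ send $\iota(w)$ to $\iota(Pw)$ and vanish on the other summands. By Lemmas 6(ii) and 1(b), the operator $(I-\Pi)\mathcal A_y$ is invertible on $\ker\Pi$. Its inverse is continuous in $y$, hence uniformly bounded.

Put $\mathbf w=\iota(w^y)+\mathbf z$ with $\mathbf z\in\ker\Pi$. Since $\mathcal A_y\iota(w^y)=\iota(F(y))$ lies in the range of $\Pi$, the component of (9) in $\ker\Pi$ is
$$(I-\Pi)\mathcal A_y\mathbf z=(I-\Pi)\mathcal N_{s,y}(\iota(w^y)+\mathbf z).$$
For small $s$, the contraction principle gives a solution $\mathbf z=O(s)$ that is continuous in $y$.

The remaining component of (9) is an equation $F_s(y)=0$ in $Y$, where $F_s$ is continuous and $F_s=F+O(s)$ uniformly on $B$. By Lemma 6(iii), the map $y\mapsto y-F_s(y)$ sends $B$ into itself for small $s$. Brouwer's theorem gives a zero of $F_s$, and thus an $m$-periodic orbit.

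For this orbit,
$$w_k-w_{k+2}=\operatorname{Re}\big(\lambda^k(1-\lambda^2)w^y\big)+O(s).$$
Since $\iota$ is injective and $\min_B\|w^y\|>0$, these differences do not all vanish when $s$ is small. So the least period is $m$. Finally, $\|u_k-u^y\|_{C^\ell}=O(s)$ uniformly in $y$, which gives the last two assertions. ∎

The orbit in Theorem 2 satisfies the three assumptions of [LL]. Since $\det D^2u_k>0$, it is unchanged if the determinant is replaced by its positive part, as in their algorithm. Its residuals are
$$f-\det D^2u_k=\tfrac14\big((\Delta u_{k+1})^2-(\Delta u_k)^2\big).$$
They sum to zero over each period, but none vanishes identically. Thus, for general orbits satisfying these assumptions, convergence of the averaged residuals cannot be improved to convergence of the residuals.

Next we treat the whole family (2).

**Theorem 3.** *Let $\Omega$ be a smooth bounded nonconvex domain, $u_*$ admissible and $\varepsilon>0$. There is an admissible $u$, equal to $u_*$ near $\partial\Omega$ and with $\|u-u_*\|_{C^1}<\varepsilon$, that is unstable for every $a\in(0,4]$. More precisely, for each $a$ and $\ell\ge2$, iteration (2) with the data of $u$ has an orbit $(u_k)_{k\le0}$ such that*
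$$D^2u_k>0,\qquad u_0\ne u,\qquad\|u_k-u\|_{C^\ell(\bar\Omega)}\to0\ \text{ as }k\to-\infty.$$

Thus initial guesses arbitrarily close to $u$ in $C^\ell$ are carried to one fixed function $u_0\ne u$.

*Proof.* By Lemma 6 and case (ii) of Lemma 4, choose $u$ so that $T_u$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>1$. The eigenfunction is smooth by elliptic regularity, so the same $u$ serves for every $\ell$.

The radicand in (2) equals $(1-\frac a4)(\Delta u_k)^2+\frac a4\Gamma(q(D^2u_k))^2$. For $w_k=\Delta(u_k-u)$ near $0$ in $X$, the iteration therefore has the form
$$w_{k+1}=\Lambda w_k+\mathcal N(w_k),\qquad\Lambda=I+\tfrac a4(T_u-I),$$
where $\mathcal N$ is smooth and vanishes to second order at $0$.

The eigenvalue $1+\frac a4(\lambda-1)$ has real part greater than $1$, so $\Lambda$ has spectral radius $\varrho>1$. The map $t\mapsto1+\frac a4(t-1)$ sends $[-\rho(u),\rho(u)]$ into $(-1,1)$. By Lemma 1(b), every spectral point of $\Lambda$ outside the unit disc is therefore an eigenvalue. Choose $\Lambda w=\zeta w$ with $|\zeta|=\varrho$ and $\operatorname{Re}w\ne0$.

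We use the Lyapunov–Perron equation
$$w_k=s\operatorname{Re}(\zeta^kw)+\sum_{j<k}\Lambda^{k-1-j}\mathcal N(w_j),\qquad k\le0,$$
with the norm $\sup_{k\le0}\varrho^{-k}\|w_k\|_X$. We have
$$\|\Lambda^j\|_{X\to X}\le C\varrho^{3j/2}\quad(j\ge0),\qquad\sum_{j<k}\varrho^{3(k-1-j)/2}\varrho^{2j}\le C\varrho^{2k}.$$
For small $s$, the right-hand side is thus a contraction of a ball of radius $Cs$. Its fixed point is an orbit with $w_k=O(s\varrho^k)$ and $w_0=s\operatorname{Re}w+O(s^2)\ne0$. ∎

We finish by showing that neither nonconvexity nor the period three can be improved.

**Corollary 1.** *Let $a=4$. For a smooth bounded domain $\Omega$, the following are equivalent.*

(i) *$\Omega$ is convex.*

(ii) *For every admissible $u$ and every $u_0\in u+(H^2\cap H^1_0)$, iteration (2) with the data of $u$ converges uniformly to $u$.*

(iii) *For no admissible $u$ does the iteration have an orbit of least period three in $C^2(\bar\Omega)$.*

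*On any smooth bounded domain, and for any admissible $u$, there is no orbit of least period two in $C^2(\bar\Omega)$.*

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 2.

Assume (i). Write $q_k=q(D^2u_k)$, $q_*=q(D^2u)$ and $w_k=\Delta(u_k-u)$. Put
$$\mathcal D(q)=|q-q_*|^2-(\Gamma(q)-\Gamma(q_*))^2=2\big(\Gamma(q)\Gamma(q_*)-q\cdot q_*-4f\big).$$
At each point of $\Omega$, this function is continuous, is positive for $q\ne q_*$, and tends to infinity with $|q|$. By (3) and (4),
$$\int_\Omega\mathcal D(q_k)\le\|w_k\|^2-\|w_{k+1}\|^2.$$
Hence $(w_k)$ is bounded in $L^2$, and $\sum_k\mathcal D(q_k)<\infty$ almost everywhere. It follows that $q_k\to q_*$ and $w_k\to0$ almost everywhere. So $w_k\to0$ weakly in $L^2$. Since $G:L^2\to C(\bar\Omega)$ is compact, (ii) holds.

For an orbit of period two, $e=u_1-u_0$ vanishes on $\partial\Omega$ and satisfies
$$\Delta e+\frac{q_0+q_1}{\Gamma(q_0)+\Gamma(q_1)}\cdot q(D^2e)=0.$$
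The coefficient vector has length less than $1$ on $\bar\Omega$. The equation is therefore uniformly elliptic, and $e=0$ by the maximum principle. ∎

## 3 Explicit Examples

The data constructed above oscillate rapidly. On the annulus $\Omega=\{1<|x|<e^L\}$, instability already occurs for elementary data. In this section $a=4$ and $r=|x|$. For radial $u$, and radial $v$ vanishing on $\partial\Omega$, the equation $T_u\Delta v=\lambda\Delta v$ reads
$$\lambda\Big(v''+\frac{v'}r\Big)=\mu_0\Big(v''-\frac{v'}r\Big),\qquad\mu_0=\frac{u''-u'/r}{u''+u'/r}.\tag{10}$$
By the proof of Theorem 3, any eigenvalue with $|\lambda|>1$ makes $u$ unstable.

**Example 1.** Let $u=r^\beta$ with $\beta>1$. Then $\mu_0=1-2/\beta$ and $\rho(u)=|\mu_0|$. The function $v=r^{2\pi i/L}-1$ vanishes on both circles and solves (10) with $\lambda=\mu_0(1+iL/\pi)$.

Suppose that an estimate
$$\|u_k-u\|_{H^2}\le C\varrho^k\|u_0-u\|_{H^2}$$
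holds for all initial guesses with the right boundary values in a $C^{2,1/2}$ neighborhood of $u$. Take $u_0=u+s\operatorname{Re}v$ and $u_0=u+s\operatorname{Im}v$, and let $s\to0$ with $k$ fixed. Then let $k\to\infty$. We obtain
$$\varrho\ge\rho(u)\sqrt{1+L^2/\pi^2}.$$
So a rate of the form $C(\Omega)\rho(u)$ requires $C(\Omega)\ge\sqrt{1+L^2/\pi^2}$, and no fixed positive bound on $\rho(u)$ ensures stability on all domains. For instance, $|x|^4$ is unstable when $L>\pi\sqrt3$.

**Example 2.** On every annulus there is an unstable solution with $f\equiv1$. For $c>0$, let $u'=\sqrt{r^2+c}$. Then $\det D^2u=1$ and $\mu_0=-c/(2r^2+c)$. By (10), a nonreal $\lambda$ is an eigenvalue if
$$\Phi_c(\lambda):=\int_1^{e^L}\exp\Big(-\int_1^r\frac{\lambda+\mu_0(t)}{\lambda-\mu_0(t)}\,\frac{dt}t\Big)\,dr=0.$$
As $c\to\infty$, these holomorphic functions converge locally uniformly on $\mathbb C\setminus[-1,0]$ to the corresponding function with $\mu_0=-1$. The limit vanishes at $-1-iL/\pi$. It is not identically zero, since it tends to $L$ at infinity. By Hurwitz's theorem, $\Phi_c$ has a zero near $-1-iL/\pi$ for all large $c$. This zero lies outside the unit disc.

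## 4 Appendix

We prove Lemma 5 in three steps. The first is the standard realization of a laminate (cf. [MS]). The last borrows the idea of dividing the domain according to a partition of unity from continuous selection theory (cf. [F]).

*Step 1: one tree.* Let $z$ be the root of a tree, let $O\subset\mathbb R^2$ be bounded and open, and let $\eta>0$. We claim that there is $\varphi\in C_c^\infty(O;\mathbb R\times\mathbb C)$ such that:

- $\|\varphi\|_{C^1}\le\eta$;
- $z+D^2\varphi$ is everywhere within $\eta$ of the convex hull of the leaves;
- $z+D^2\varphi$ is a leaf outside a subset of $O$ of measure at most $\eta$.

Consider first one splitting $z_j=z+c_j\,\xi\otimes\xi$ with weights $t_j$. Take a periodic step function that equals $c_j$ on a fraction $t_j$ of its period. It has mean zero, so a slight mollification of it is $\psi''$ for some smooth periodic $\psi$. Let $\chi\in C_c^\infty(O)$ satisfy $0\le\chi\le1$ and equal $1$ on an open set of almost full measure in $O$. The function $\varphi=N^{-2}\chi\,\psi(N\xi\cdot x)$ satisfies
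$$D^2\varphi=\chi\,\psi''(N\xi\cdot x)\,\xi\otimes\xi+O(N^{-1}),$$
with no error where $\chi$ is locally equal to $1$. For large $N$ it has the three properties.

For a general tree, repeat the construction with smaller tolerances on the open sets where $z+D^2\varphi$ is locally equal to $z_j$. The claim follows by induction on the depth of the tree.

*Step 2: one residual.* By flexibility and compactness of $\bar\Omega$, there are $\delta>0$ and a compact convex set $Q_0\subset Z$ with the following property. For all $x\in\bar\Omega$ and all $y_0\in\mathbb C$ with $|y_0|\le\delta$, the point $D^2\mathbf v(x)$ has a tree with leaves in $Q_0\cap\{R_\lambda=y_0\}$. In particular $D^2\mathbf v\in Q_0$. Fix compact convex sets $Q_1,Q\subset Z$ with $Q_0\subset\operatorname{int}Q_1$ and $Q_1\subset\operatorname{int}Q$.

Let $y$ be continuous with $\|y\|_\infty\le\delta$, and let $\eta'>0$. Cover all but a set of small measure in $\Omega$ by finitely many small disjoint open squares contained in $\Omega$. On each square, apply Step 1 to the tree given by the values of $D^2\mathbf v$ and $y$ at its center. Since $R_\lambda$ is uniformly continuous on $Q$, we obtain $\varphi\in C_c^\infty(\Omega;\mathbb R\times\mathbb C)$ with
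$$\|\varphi\|_{C^1}\le\eta',\qquad D^2(\mathbf v+\varphi)\in Q_1,$$
and with $|R_\lambda(D^2(\mathbf v+\varphi))-y|\le\eta'$ outside a set of measure $\eta'$.

*Step 3: continuous dependence.* Let $\epsilon>0$. Choose $y_1,\dots,y_N\in B$ and a continuous partition of unity $\theta_1,\dots,\theta_N$ on $B$ such that $\|y-y_j\|_\infty<\epsilon$ whenever $\theta_j(y)>0$. After a translation, $\Omega\subset(0,K)^2$ for some $K$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and equal to $1$ on $[\epsilon/N,\infty)$. Define
$$t_j(y)=K\sum_{i\le j}\theta_i(y),\qquad\chi_j^y(x)=\chi(x_1-t_{j-1}(y))\,\chi(t_j(y)-x_1).$$
The cutoffs $\chi_j^y$ are nonzero in disjoint strips. Their $C^2$ norms are bounded by a constant $C_0$ independent of $y$.

Let $\varphi^j$ be given by Step 2 for $y_j$, with a tolerance $\eta'\le\epsilon/N$, and put
$$\varphi_y=\sum_{j=1}^N\chi_j^y\varphi^j.$$
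This function has compact support in $\Omega$ and depends continuously on $y$ in $C^\infty(\bar\Omega)$. In the $j$th strip,
$$D^2(\mathbf v+\varphi_y)=(1-\chi_j^y)D^2\mathbf v+\chi_j^yD^2(\mathbf v+\varphi^j)+O(C_0\eta').$$
The sum of the first two terms lies in $Q_1$. For small $\eta'$ we therefore have $D^2(\mathbf v+\varphi_y)\in Q$ and $\|\varphi_y\|_{C^1}\le\eta$.

Remove from $\Omega$ the $N$ exceptional sets of Step 2 and the layers of width $\epsilon/N$ at the edges of the strips. The removed set has measure at most $(1+2K)\epsilon$. On the rest, $\varphi_y$ agrees locally with some $\varphi^j$ for which $\theta_j(y)>0$, so
$$|R_\lambda(D^2(\mathbf v+\varphi_y))-y|\le2\epsilon.$$
On the removed set, this difference is at most $\max_Q|R_\lambda|+\delta$. A small $\epsilon$ gives the required $L^2$ bound. ∎
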